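\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Pn}{\mathbb{P}}

\title{A Short Proof of Asymptotic Normality for the Adjusted U Test\\
of Treatment Effect Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{\hfil Abstract \hfil}
Dai, Shen and Stern test for treatment effect heterogeneity with four-sample
U-statistics weighted by estimated propensity scores. We give a short proof of their
asymptotic normality theorem, for any number of strata. An exact identity writes the
centered statistic as four weighted sample means plus a remainder, and one counting
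argument shows that the remainder is of order $1/N$. Only one-sample averages are
differentiated, and no theorem about U-statistics or empirical processes is used. We
also state the regularity conditions that the original argument leaves implicit, and
show by examples that the theorem fails without them.

\vspace{6pt}
\noindent
\textit{Keywords}: Asymptotic normality, estimated weights, Hoeffding decomposition,
propensity score, U-statistics.

\section{Introduction}

Whether a treatment acts in the same way in different subpopulations is a basic
question in observational studies. \citet{ds} compare two strata through a
four-sample U-statistic of Mann--Whitney type. \citet{dss}, hereafter DSS, adjust
this statistic for confounding with the balancing weights of \citet{li}. Their test
rests on the asymptotic normality of the adjusted statistic. The difficulty is that
every fitted weight depends on all subjects in its stratum.

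The usual approach is to replace the fitted parameter by its limit, account for the
error, and apply a limit theorem to the U-statistic that remains. It goes back at
least to \citet{randles}; see \citet{dgo} for a multivariate version. DSS take this
route, following \citet{satten}, and these two papers are the closest to the present
one. Related causal U-statistics were studied by \citet{mao}. More recently,
\citet{chenlei} control the replacement error by cross-fitting before invoking the
U-statistic central limit theorem, and \citet{fangli} combine a projection with an
expansion in the fitted weights. For known weights, \citet{kuntz} obtain a central
limit theorem for self-normalized averages over products of empirical measures.

In this paper we reverse the order of operations. We first split the
\emph{unweighted} kernel into an additive part and a residual, under the distributions
that the weights are meant to produce. Because the weights are normalized, the
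additive part collapses exactly to four weighted means, however the weights were
fitted. In the residual part, sampling error and weight estimation error are bounded
together by one count. The splitting and the counting of shared subjects are classical
devices of \citet{hoeffding}, used for two samples by \citet{lehmann}, and the
resulting identity is an expansion in the sense of \citet{vonmises}. Our contribution
is to use them in this order, which makes all other work on the fourfold sum
unnecessary.

Section~\ref{sec:review} reviews the statistic and the original argument.
Section~\ref{sec:proof} contains the complete proof. Section~\ref{sec:conditions},
which that proof does not use, examines the regularity conditions.
Section~\ref{sec:discussion} closes with some remarks.

\section{Review of the Adjusted U-Statistic}
\label{sec:review}

There are $K$ strata, each with a treatment group $(s,t)$ and a control group $(s,c)$.
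We write $g\in s$ when group $g$ belongs to stratum $s$. Group $g$ consists of a
nonrandom number $n_g$ of records $Z_{gi}=(X_{gi},Y_{gi})$, where $Y_{gi}$ is the
outcome and $X_{gi}$ is a covariate vector with first entry 1. Let
$n_s=\sum_{g\in s}n_g$ and $N=\sum_s n_s$. We write
$\Pn_g f=n_g^{-1}\sum_i f(Z_{gi})$ for an average over group $g$, and $E_g f$ for its
expectation.

The propensity score model is $e=e(x,b)=\{1+\exp(-b^Tx)\}^{-1}$. For a positive
differentiable function $h$ on $(0,1)$, the weights and logistic scores are
\[
 w_{(s,t)}(x,b)=\frac{h(e)}{e},\quad w_{(s,c)}(x,b)=\frac{h(e)}{1-e},\quad
 S_{(s,t)}(x,b)=(1-e)x,\quad S_{(s,c)}(x,b)=-ex .
\]
With probability tending to one, the estimate $\hat\beta_s$ is a root of
$\bar S_s(b)=\sum_{g\in s}(n_g/n_s)\Pn_gS_g(\cdot,b)$. The fitted weights are
$\hat w_g=w_g(\cdot,\hat\beta_s)$ for $g\in s$.

To compare strata 1 and 2, number the groups $(1,t),(1,c),(2,t),(2,c)$ as $1,2,3,4$,
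and let $G=\{1,2,3,4\}$. For $A\subseteq G$, let $\Pn_A$ denote the average over all
choices of one subject from each group in $A$; $\Pn_\emptyset$ is the identity. The
adjusted U-statistic is
\begin{equation}\label{eq:U}
 U=\frac{\Pn_G\bigl(\phi\prod_{g\in G}\hat w_g\bigr)}{\prod_{g\in G}\Pn_g\hat w_g},
 \qquad
 \phi(y)=I(y_1-y_2<y_3-y_4)+\tfrac12 I(y_1-y_2=y_3-y_4).
\end{equation}

DSS first linearize this ratio in its five factors, and expand the four denominators
and the score equations. They then expand the fourfold sum in
$(\hat\beta_1,\hat\beta_2)$, which calls for a law of large numbers for two further
four-sample U-statistics. Finally they apply the projection theorem \citep{hajek} to
the fourfold sum with limiting weights, and collect terms. Of these steps, we keep only
the expansion of one-sample averages.

\section{Asymptotic Normality of the Adjusted U-Statistic}
\label{sec:proof}

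\subsection{Notation and setup}

The assumptions of DSS are as follows.
\begin{itemize}
\item[(A1)] The records are independent, and identically distributed within each group.
\item[(A2)] $n_g/N\to\lambda_g\in(0,1)$ for every $g$.
\item[(A3)] $\hat\beta_s\to\beta_s$ in probability, and $0<e(X,\beta_s)<1$.
\end{itemize}
For $g\in s$, put $\pi_g=\lim n_g/n_s$. A dot denotes the derivative in $b$, written
as a row vector or Jacobian matrix. An omitted argument $b$ means $b=\beta_s$.

DSS also use, without listing conditions for them, the existence of their variance,
the validity of their Taylor expansions, and the fact that their linear term has mean
zero. We make these three points explicit.
\begin{itemize}
\item[(R1)] $E_gw_g^2$ and $E_g\|S_g\|^2$ are finite, and
 $J_s=\sum_{g\in s}\pi_gE_g\dot S_g$ is finite and nonsingular.
\item[(R2)] There are functions $M_g$ with $E_gM_g<\infty$ such that, for $b$ in a
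 neighborhood of $\beta_s$,
 \[
 |w_g(x,b)-w_g(x)|+\|S_g(x,b)-S_g(x)\|\le M_g(x)\,\|b-\beta_s\|.
 \]
\item[(R3)] $E\bar S_s(\beta_s)=o(N^{-1/2})$.
\end{itemize}

Multiplying $w_g(x,b)$ by a constant does not change $U$, so we assume $E_gw_g=1$.
Then $Q_g(B)=E_g[w_g(X)I(Y\in B)]$ is a probability distribution, namely the weighted
distribution of the outcome in group $g$.

\subsection{Expanding averages within one stratum}
\label{sec:one}

This subsection is standard \citep[cf.][Chapter 5]{vdv}; we include the details for
completeness. Let $g\in s$ and $\Delta_s=\hat\beta_s-\beta_s$. If $f(z,b)$ is
$S_g(x,b)$, or $w_g(x,b)$ times a bounded function of $y$, then
\begin{equation}\label{eq:one}
 \Pn_gf(\cdot,\hat\beta_s)=\Pn_gf+(E_g\dot f)\Delta_s+o_p(\|\Delta_s\|).
\end{equation}
Indeed, let
$\Omega_\epsilon(z)=\sup_{0<\|d\|\le\epsilon}\|f(z,\beta_s+d)-f(z)-\dot f(z)d\|/\|d\|$.
When $\|\Delta_s\|\le\epsilon$, the error in \eqref{eq:one} is at most $\|\Delta_s\|$
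times $\Pn_g\Omega_\epsilon+\|\Pn_g\dot f-E_g\dot f\|$. By the law of large numbers,
this factor tends to $E_g\Omega_\epsilon$ in probability. By (R2) and dominated
convergence, $E_g\Omega_\epsilon\to0$ as $\epsilon\to0$.

Taking $f=S_g$ turns the score equation into
$0=\bar S_s(\beta_s)+J_s\Delta_s+o_p(\|\Delta_s\|)$. Here
$\bar S_s(\beta_s)=O_p(N^{-1/2})$ by (R1) and (R3), and $J_s$ is nonsingular. Hence
$\Delta_s=O_p(N^{-1/2})$ and
\begin{equation}\label{eq:beta}
 \Delta_s=-J_s^{-1}\sum_{g\in s}\pi_g(\Pn_g-E_g)S_g+o_p(N^{-1/2}).
\end{equation}

\subsection{Comparing two strata}

Let $K=2$, and let $Y^*=(Y_1^*,\dots,Y_4^*)$ have independent entries with
distributions $Q_1,\dots,Q_4$. Define
\[
 \theta=E\phi(Y^*),\qquad \psi_g(y)=E[\phi(Y^*)\mid Y_g^*=y]-\theta,
\]
where the conditional expectation is obtained by integrating out the other three
entries. Note that $E_g(w_g\psi_g)=E\psi_g(Y_g^*)=0$. For $g\in s$, put
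\begin{equation}\label{eq:eta}
 \eta_g=w_g\psi_g-\pi_g\,a_sJ_s^{-1}S_g,\qquad\text{where}\quad
 a_s=\sum_{g'\in s}E_{g'}(\dot w_{g'}\psi_{g'}).
\end{equation}

\begin{theorem}[DSS, Theorem 1]\label{thm:two}
Under (A1)--(A3) and (R1)--(R3), we have $EU\to\theta$ and
\[
 \sqrt N\,(U-\theta)\stackrel{D}{\longrightarrow}\mathcal N(0,\sigma^2),
 \qquad \sigma^2=\sum_{g\in G}\lambda_g^{-1}\operatorname{Var}\eta_g(Z_{g1}).
\]
\end{theorem}

\begin{proof}
Let $r(y)=\phi(y)-\theta-\sum_g\psi_g(y_g)$. Then $|r|\le5$, and the definition of
$\psi_g$ shows that
\begin{equation}\label{eq:zero}
 \text{integrating any three arguments of $r$ against their distributions $Q_g$
 gives zero.}
\end{equation}
Substituting $\phi=\theta+\sum_g\psi_g+r$ in \eqref{eq:U} gives the exact identity
\begin{equation}\label{eq:identity}
 U-\theta=\sum_{g\in G}\frac{\Pn_g(\hat w_g\psi_g)}{\Pn_g\hat w_g}
 +\frac{R}{\prod_{g\in G}\Pn_g\hat w_g},
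 \qquad R=\Pn_G\Bigl(r\prod_{g\in G}\hat w_g\Bigr).
\end{equation}

We first show that $R=O_p(N^{-1})$. Let $\delta=\max_s\|\Delta_s\|=O_p(N^{-1/2})$. By
(R2), with probability tending to one, $|\hat w_g-w_g|\le\delta M_g$ for all $g$.
Write $\hat w_g=w_g+(\hat w_g-w_g)$ and multiply out, letting $A$ be the set of groups
that contribute the second summand. This gives
\begin{equation}\label{eq:R}
 |R|\le\sum_{A\subseteq G}\delta^{|A|}\,\Pn_A\Bigl(|V_A|\prod_{g\in A}M_g\Bigr),
 \qquad
 V_A(y_A)=\Pn_{G\setminus A}\Bigl(r(y_A,\cdot)\prod_{g\notin A}w_g\Bigr),
\end{equation}
where $y_A=(y_g)_{g\in A}$. We claim that, uniformly in fixed $y_A$,
\begin{equation}\label{eq:count}
 E\,V_A(y_A)^2=O(N^{|A|-2}).
\end{equation}
The square is an average, over pairs of tuples of subjects, of products of two
summands. By the Cauchy--Schwarz inequality, each product has expectation at most
$25\prod_{g\notin A}E_gw_g^2$. A tuple contains $4-|A|$ subjects. If two tuples share
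fewer than $2-|A|$ subjects, the first has three subjects that are absent from the
second, and integrating these out gives zero by \eqref{eq:zero}. The remaining pairs
form a fraction $O(N^{|A|-2})$ of all pairs, because two random tuples share their
subject in group $g$ with probability $1/n_g$, independently over $g$. (For
$|A|\ge2$ this bound on the fraction is trivial.) This proves \eqref{eq:count}.

The random function $V_A$ involves no fitted weights, so it is independent of the
groups in $A$. By \eqref{eq:count}, the average multiplying $\delta^{|A|}$ in
\eqref{eq:R} therefore has expectation $O(N^{|A|/2-1})$. By Markov's inequality,
every term of \eqref{eq:R} is $O_p(N^{-|A|/2}N^{|A|/2-1})=O_p(N^{-1})$.

It remains to treat the four weighted means. By \eqref{eq:one}, $\Pn_g\hat w_g\to1$ in
probability and
\[
 \Pn_g(\hat w_g\psi_g)=(\Pn_g-E_g)(w_g\psi_g)+E_g(\dot w_g\psi_g)\Delta_s+o_p(N^{-1/2})
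 =O_p(N^{-1/2}).
\]
Inserting this and \eqref{eq:beta} in \eqref{eq:identity} yields
\begin{equation}\label{eq:linear}
 U-\theta=\sum_{g\in G}(\Pn_g-E_g)\eta_g+o_p(N^{-1/2}).
\end{equation}
The central limit theorem, applied in four independent samples, gives the normal
limit. Since $0\le U\le1$ and $U\to\theta$ in probability, also $EU\to\theta$.
\end{proof}

The functions \eqref{eq:eta} are those of DSS in a shorter form. With $E_gw_g=1$, the
quantities in their proof are $c_2=1$, $\theta^*=\theta$, $c_{1s}^\omega=-\theta$,
$c_{3s}^\omega=E_g\dot w_g$, $c_{4s}=\sum_{g\in s}E_g[\dot w_g(\psi_g+\theta)]$ and
$\tilde h_s^\omega=w_g(\psi_g+\theta)$. Here $g=(s,\omega)$, and $\tilde h_s^\omega$
conditions on a subject's whole record. All terms containing $\theta$ cancel, and their
$\eta_s^\omega$ equals $\eta_g/n_g$. Thus
$\sigma^2=\lim N\sum_{s,\omega}n_s^\omega\operatorname{Var}\eta_s^\omega$, which is
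their variance once the factor $N$ missing from the printed formula is restored.

\subsection{Comparing multiple strata}

For general $K$ and $p<q$, define $U^{(p,q)}$, $\theta^{(p,q)}$ and $\eta_g^{(p,q)}$
as above from strata $p$ and $q$. Set $\eta_g^{(p,q)}=0$ for groups in other strata.
Stack these over all pairs into vectors $\boldsymbol U$, $\boldsymbol\theta$ and
$\boldsymbol\eta_g$.

\begin{theorem}[DSS, Theorem 2]\label{thm:many}
Under (A1)--(A3) and (R1)--(R3), we have $E\boldsymbol U\to\boldsymbol\theta$ and
\[
 \sqrt N\,(\boldsymbol U-\boldsymbol\theta)\stackrel{D}{\longrightarrow}
 \mathcal N(0,\Sigma),\qquad
 \Sigma=\sum_g\lambda_g^{-1}\operatorname{Cov}\boldsymbol\eta_g(Z_{g1}).
\]
\end{theorem}

\begin{proof}
Each $(n_p+n_q)/N$ has a positive limit, so Theorem~\ref{thm:two} and
\eqref{eq:linear} apply in every coordinate. Thus
$\boldsymbol U-\boldsymbol\theta=\sum_g(\Pn_g-E_g)\boldsymbol\eta_g+o_p(N^{-1/2})$,
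and the multivariate central limit theorem completes the proof.
\end{proof}

\section{Regularity Conditions}
\label{sec:conditions}

Condition (R1) says that the ingredients of $\sigma^2$ exist. This section shows that
(R2) and (R3) cover the setting intended by DSS, and that neither can simply be deleted.

\subsection{Smoothness of the weights}

DSS explain their positivity assumption as requiring propensity scores bounded away
from 0 and 1. Under this reading, (R2) can be replaced by local boundedness of $h'$.
For the four choices of $h$ that they name, the scores need not even be bounded away
from 0 and 1.

\begin{proposition}\label{prop:smooth}
Theorems~\ref{thm:two} and~\ref{thm:many} hold without (R2) in each of these cases:
\begin{itemize}
\item[(a)] $e(X,\beta_s)$ is bounded away from 0 and 1, and $h'$ is bounded on compact
 subsets of $(0,1)$;
\item[(b)] $h(e)$ is $1$, $e$, $1-e$ or $e(1-e)$, and $E_g\|X\|^2<\infty$ for all $g$.
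\end{itemize}
\end{proposition}

\begin{proof}
We have $\dot S_g(x,b)=-e(1-e)xx^T$. In case (a), finiteness of $J_s$ therefore implies
$E_g\|X\|^2<\infty$. In both cases the scores satisfy (R2) with $\|x\|^2$ as the bound,
so $\Delta_s=O_p(N^{-1/2})$. A finite second moment also gives
$n_gP(\|X_{g1}\|>\epsilon\sqrt N)\to0$ for every $\epsilon>0$. Hence
$\max_i|\Delta_s^TX_{gi}|=o_p(1)$.

Write $w_g(x,b)=W_g(b^Tx)$ and let $\tau(u)=\max\{-1,\min(u,1)\}$. Replace $w_g(x,b)$
by $W_g\bigl(\beta_s^Tx+\tau((b-\beta_s)^Tx)\bigr)$. This preserves the value and
derivative at $\beta_s$ and, with probability tending to one, the statistic. The new
weight is Lipschitz in $b$ with constant
$\|x\|\sup_{|u|\le1}|W_g'(\beta_s^Tx+u)|$. In case (a), this is at most a constant
times $\|x\|$. In case (b), $W_g$ is proportional to $e^j(1-e)^k$ with $|j|,|k|\le1$,
so $|(\log W_g)'|=|j(1-e)-ke|\le1$ and the constant is at most $3\|x\|w_g(x)$. Both
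bounds are integrable, so Section~\ref{sec:proof} applies to the new weights.
\end{proof}

Differentiability of $h$ alone is not enough. In both examples below, the outcome is
binary in group $(2,t)$ and zero in the other three groups. Then $2U-1$ is the weighted
mean outcome in group $(2,t)$.

\begin{example}
In both strata let $X=(1,x)^T$, where $x=-1$ with probability $1/2$ and $x=1/k$ with
probability $2^{-k-1}$ for $k\ge1$. Let $\operatorname{logit}e=x$, and take group sizes
in the population proportions up to rounding, so that (R3) holds. Let $Y=I(x>0)$ in
group $(2,t)$. Choose a smooth $B:\mathbb R\to[0,1]$ that is supported in $[1/2,3]$ and
equals 1 on $[1,2]$, and set
\[
 h(e)=H(\operatorname{logit}e),\qquad
 H(u)=1+\sum_{k\ge1}k^{-2}B\bigl(10^k(u-1/k)\bigr).
\]
The summands have disjoint supports and $0\le H(u)-1\le u^2$, so $H$ is differentiable
everywhere. At every value of $x$ we have $H=1$ and $H'=0$. Thus $\theta=\lim EU$ and
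$\sigma^2$ are the same as for $h=1$.

The normal limit given by \eqref{eq:beta} is nondegenerate, since no nonzero linear
combination of $1-e$ and $(1-e)x$ is constant over the values of $x$. Along $N=100^k$,
therefore, $10^k(1,1/k)\Delta_2\in[1,2]$ with probability bounded away from zero.
Compare the weights on this event with those for $h=1$. Outside an event of vanishing
probability, the weights at $x=-1$ are unchanged, no weight decreases, and a share of
order $2^{-k}$ of the total weight is multiplied by $1+k^{-2}$. So $U$ increases by at
least a constant times $k^{-2}2^{-k}$. As $10^kk^{-2}2^{-k}\to\infty$, the sequence
$\sqrt N(U-\theta)$ is not tight.
\end{example}

\subsection{Centering and group sizes}

Assumption (A2) allows the group proportions to converge arbitrarily slowly. Without
(R3), this can shift the center of $U$ by more than $N^{-1/2}$.

\begin{example}
Let $h=1$ and $\lambda_g=1/4$ for all $g$. Let $X=(1,x)^T$ with $x$ binary, where
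$P(x=1)$ is $2/3$ in the treatment groups and $1/3$ in the control groups. Let $Y=x$ in
group $(2,t)$. The logistic model is saturated, so whenever the fit exists,
$U=(1+\bar x)/2$, where $\bar x$ is the mean of $x$ over stratum 2. If
$n_{(2,t)}/n_2=1/2+N^{-1/4}+O(N^{-1})$, then all conditions except (R3) hold and
$EU\to3/4$. However, $\sqrt N(U-3/4)=N^{1/4}/6+O_p(1)$.
\end{example}

The same proof finds the correct center under (A2) alone. Suppose that the logistic
model is correct for the limiting proportions. That is, the covariate distributions
$F_g$ satisfy $\pi_{(s,t)}\,dF_{(s,t)}=\exp(\beta_s^Tx)\,\pi_{(s,c)}\,dF_{(s,c)}$. As in
case-control sampling \citep{prentice}, define $\beta_{sN}$ by adding
$\log(n_{(s,t)}/n_{(s,c)})-\log(\pi_{(s,t)}/\pi_{(s,c)})$ to the intercept of $\beta_s$.
Then $\beta_{sN}\to\beta_s$ and
$n_{(s,t)}\,dF_{(s,t)}=\exp(\beta_{sN}^Tx)\,n_{(s,c)}\,dF_{(s,c)}$. Multiplying by
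$\{1-e(x,\beta_{sN})\}x$ and integrating gives $E\bar S_s(\beta_{sN})=0$. In particular,
(R3) holds when $\beta_s$ is the true coefficient for the actual group proportions. Let
$\boldsymbol\theta_N$ be $\boldsymbol\theta$ computed with $\beta_{sN}$ in place of
$\beta_s$.

\begin{proposition}\label{prop:center}
Assume (A1)--(A3), (R1) and a correct logistic model. Suppose that $h'$ is continuous,
and that $w_g^2+\|S_g\|^2+\|\dot w_g\|+\|\dot S_g\|$ is bounded by one integrable
function for all $b$ near $\beta_s$. Then
$\sqrt N(\boldsymbol U-\boldsymbol\theta_N)\stackrel{D}{\longrightarrow}
\mathcal N(0,\Sigma)$. Consequently, the conclusion of Theorem~\ref{thm:many} holds if
and only if $\boldsymbol\theta_N-\boldsymbol\theta=o(N^{-1/2})$.
\end{proposition}

\begin{proof}
Carry out Section~\ref{sec:proof} at $\beta_{sN}$, where the score has mean zero, and
mark the resulting objects with a subscript $N$. By dominated convergence,
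$w_{gN}\to w_g$ and $S_{gN}\to S_g$ in $L^2$. Hence $Q_{gN}\to Q_g$ in total variation,
and $\psi_{gN}\to\psi_g$ uniformly.

Expansion \eqref{eq:one} holds about $\beta_{sN}$ with the same coefficient
$E_g\dot f$: use the mean value theorem and take
$\Omega_\epsilon=\sup_{\|b-\beta_s\|\le\epsilon}\|\dot f(\cdot,b)-\dot f\|$. This gives
\eqref{eq:beta} for $\hat\beta_s-\beta_{sN}$, with $S_{gN}$ in place of $S_g$. Identity
\eqref{eq:identity} is algebraic, and the bound on $R$ uses only moments that are
bounded in $N$. The coefficient $a_s$ is unchanged, since
$\Pn_g\{(\hat w_g-w_{gN})(\psi_{gN}-\psi_g)\}=o_p(N^{-1/2})$. We obtain
\eqref{eq:linear} with $\theta_N$ and
$\eta_{gN}=w_{gN}\psi_{gN}-\pi_ga_sJ_s^{-1}S_{gN}$. As $\eta_{gN}\to\eta_g$ in $L^2$,
Chebyshev's inequality allows us to replace $\eta_{gN}$ by $\eta_g$, and we conclude as
in Theorem~\ref{thm:many}.
\end{proof}

For $h(e)=e$ or $1-e$, a change of intercept only rescales the weights in each group.
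In these cases $\boldsymbol\theta_N=\boldsymbol\theta$ for all group sizes.

\section{Discussion}
\label{sec:discussion}

The adjusted U-statistic is, up to $O_p(N^{-1})$, a constant plus four weighted means.
The identity \eqref{eq:identity} and the count \eqref{eq:count} establish this directly.
Together they replace the linearization of the five-factor ratio, the expansion of the
fourfold sum, the laws of large numbers for its derivatives, and the projection theorem.

Two features of the argument may be useful elsewhere. First, it uses only that $\phi$
is bounded and measurable, so ties and other measures of treatment effect need no
separate treatment. Second, the reduction to weighted means does not depend on logistic
regression. Take any fitted weights with
$\rho^2=\max_g\Pn_g(\hat w_g-w_g)^2=o_p(1)$. By the Cauchy--Schwarz inequality, the term
of $R$ indexed by $A$ is at most $\rho^{|A|}(\Pn_AV_A^2)^{1/2}$ in absolute value. Since
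$EV_A^2$ is bounded and satisfies \eqref{eq:count}, we get $R=O_p(N^{-1}+\rho^2)$. When
$\rho=o_p(N^{-1/4})$, the study of $U$ thus reduces to that of four weighted means,
without sample splitting.

\end{document}
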